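# The Cost of One Pre-Training Round for Graph Attention: Beating Neighbour Sampling Requires an Analytic Score Function

Claude

*Autonomous unpublished manuscript*

## Abstract

FedGAT sends each node one message before training, from which the node can evaluate the first graph attention layer for every choice of parameters. This message grows with the node degree. We ask how short it can be when the degree is unbounded, features and parameters have norm at most one, the feature dimension is $d$, and the allowed error is $\epsilon$. Neighbour sampling uses about $d/\epsilon^2$ bits. Let $q$ be the best exponent for which $d\epsilon^{-q}$ bits suffice in every dimension. For a nonconstant Lipschitz score function $\psi$ on $[-2,2]$ that is analytic near $\pm2$, we prove that $q<2$ if and only if $\psi$ is real-analytic. We also prove that $q=1$ if and only if $e^\psi$ extends holomorphically to all complex points at distance less than one from $[-1,1]$. In between, we determine $2-q$ up to an absolute constant factor. For softplus, tanh and GELU scores, the optimal cost is $\Theta(d/\epsilon)$ bits when $\epsilon$ is small and at least inverse polynomial in $d$. The same construction saves a factor $\sqrt d$ over storing the known coresets for softmax attention. Our bounds concern message length, and our encoder is not computationally efficient.

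## 1 Introduction

A Graph Attention Network (GAT) averages the features of a node's neighbours with weights that depend on learnable parameters (Veličković et al. 2018). In federated training, some of these neighbours are stored on other clients. The weights change at every training step, so a direct implementation exchanges feature information at every step.

Ambekar et al. (2024) avoid this exchange for the first layer. Their FedGAT algorithm approximates the attention score by a polynomial and sends, once, matrices from which all the required moments can be computed. A node of degree $B$ receives $\Theta(dB^2)$ scalars, and still at least $dB$ in the vector variant. They leave degree-independent communication as an open direction.

A random sample of neighbours already removes the dependence on the degree, at a cost of about $d/\epsilon^2$ bits. The question is therefore *whether polynomial approximation, or any other method, can do better than sampling, and by how much.* The error analysis of FedGAT rewards each additional derivative of the score function $\psi$. We show that no number of derivatives is enough to improve the exponent of the message length. What matters is the location of the complex singularities of $e^\psi$.

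Under the unit norm bounds of FedGAT, our **contributions** are as follows.

- We give a **protocol with $O(d/\epsilon)$ bits per node**, for every degree, when $e^\psi$ is holomorphic on a sufficiently large region. This covers softplus, sigmoid, tanh and GELU. For these scores we prove a matching lower bound when $d^{-O(1)}\le\epsilon\le\epsilon_0$.
- We prove that **short messages force analyticity**. If some protocol uses $O(d\epsilon^{-2+c})$ bits for a constant $c>0$, then $\psi$ is real-analytic on $(-2,2)$.
- We **characterise both extreme exponents**, $1$ and $2$, for nonconstant Lipschitz scores that are analytic near $\pm2$. Exponents strictly between them occur, for example for a slightly smoothed LeakyReLU.
- We obtain a **sketch for softmax attention** with $O(\rho^7e^\rho d/\epsilon)$ bits that is correct for all queries of norm at most $\rho$ simultaneously. This matches the bit lower bound of Liberty, Andoni and Kleiner (2026), where that bound applies, up to a polynomial in $\rho$.

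Section 2 discusses earlier work and Section 3 defines the problem. Section 4 describes the protocol, Section 5 states the bounds, and Section 6 applies them to common scores. The proofs are in the appendices.

## 2 Related Work

**Pre-training communication** was used for graph convolutions by FedGCN (Yao et al. 2023), where neighbourhood sums suffice. FedGAT extends the idea to attention, and we keep its reduction to moments. Neighbour sampling is used by Hamilton, Ying and Leskovec (2017), and Sato, Yamada and Kashima (2019) give degree-independent guarantees for it.

**Attention coresets** give the closest upper bounds. For softmax attention with queries of norm at most $\rho$, Liberty, Andoni and Kleiner (2026) construct coresets of $\sqrt d\,e^{\rho+o(\rho)}/\epsilon$ points and show that this size is nearly optimal. Storing these points takes order $d^{3/2}/\epsilon$ numbers for fixed $\rho$, whereas their lower bound for arbitrary sketches is $\Omega(de^\rho/\epsilon)$ bits. We close this gap in $d$ with a message that is not a coreset. Cohen (2026) gives further coreset bounds, and Chen et al. (2026) give streaming bounds that are nearly tight in polylogarithmic dimension.

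**Lower bounds from eigenspaces of dot-product kernels** appear in Bourgain, Lindenstrauss and Milman (1989). They also underlie the work on $\ell_p$ subspace sketches by Li, Wang and Woodruff (2019), Li, Lin and Woodruff (2022) and Li (2026). These papers estimate the spectrum of a specific kernel such as $|x|^p$. We start from an unknown function and recover a holomorphic extension from spectral bounds on spheres of growing dimension. The last step adapts Bernstein's converse theorem for polynomial approximation (Trefethen 2019, Chapter 8).

**Our moment sketch** combines two classical tools. One is Maurey's sampling argument (Pisier 1981), in a multiscale form like those of Ball and Pajor (1990) and Siegel and Xu (2021). The other is the greedy decomposition of Frieze and Kannan (1999), applied to tensors by Fernandez de la Vega et al. (2005). Multiplying two covering estimates through a Hilbert space is standard in the theory of entropy numbers (see Carl 1985).

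## 3 Preliminaries

### 3.1 The First GAT Layer

Fix a node $i$, and let $\mu$ be the empirical distribution of its neighbours' features in $\mathbb R^d$. Given a weight matrix $W$ and attention vectors $a_1,a_2$, put
$$t=a_1^TWh_i,\qquad b=W^Ta_2,\qquad f=e^\psi .$$
The layer outputs $\phi(W\,\mathrm{Att}_\mu(t,b))$, where $\phi$ is an activation and
$$\mathrm{Att}_\mu(t,b)=\frac{\mathbb E_{h\sim\mu}\,f(t+b^Th)\,h}{\mathbb E_{h\sim\mu}\,f(t+b^Th)} .$$
When features and parameters have norm at most one, we have $|t|\le1$ and $\|b\|\le1$. We call such a pair a *query*. The argument of $f$ then lies in $[-2,2]$.

### 3.2 One-Round Protocols

A protocol maps the neighbourhood to a bit string. From this string, the client must approximate $\mathrm{Att}_\mu(t,b)$ within Euclidean distance $\epsilon\in(0,1)$ for every query. One message therefore serves all attention heads and all training rounds, even when later parameters depend on the message.

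Let $S_\psi(d,\epsilon)$ be the least message length that works for all finite neighbourhoods in the unit ball. The **communication exponent** is
$$q(\psi)=\inf\Big\{q:\ \sup_{d}\,S_\psi(d,\epsilon)/d\le\epsilon^{-q}\text{ for all sufficiently small }\epsilon\Big\}.$$

## 4 The Compressed Moment Algorithm

Write $v=(1,h)/\sqrt2$ and $F(t,b)=\mathbb E_\mu f(t+b^Th)\,v$. The attention output is the last $d$ coordinates of $F$ divided by its first coordinate $F_0$. An error of $\epsilon F_0/4$ in $F$ causes an error of at most $\epsilon$ in this ratio. Since $F_0\ge\min f/\sqrt2$, it suffices to approximate $F$ within $O(\epsilon)$ and then rescale $\epsilon$.

For $|x|\le1$, we split the score into a power series and a small remainder:
$$f(t+x)=\sum_{n\ge0}c_n(t)x^n+\xi_t(x).\tag{1}$$
The power series contributes $\sum_nc_n(t)M_n(b)$ to $F$, where
$$M_n(b)=\mathbb E_\mu(b^Th)^nv$$
is the contraction of the tensor $\mathbb E_\mu\,h^{\otimes n}\otimes v$ with $b^{\otimes n}$. Each moment is assigned an accuracy $\eta_n$.

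**Step 1: Coarse moments.** The server sends $O(1/\eta_n)$ rounded samples, which approximate the $n$-th tensor within $O(\sqrt{\eta_n})$ in Frobenius norm.

**Step 2: Corrections.** While some query reveals an error of order $\eta_n$, the server sends a rank-one correction along that query. Each correction lowers the squared Frobenius error by order $\eta_n^2$, so there are only $O(1/\eta_n)$ of them.

**Step 3: Remainder.** If the remainder is nonzero, the server sends a further sample of neighbours to estimate its contribution.

**Step 4: Training rounds.** The client evaluates $F$ through (1), using the reconstructed moments and the sample.

The saving comes from Step 2. Sampling only needs to reach accuracy $\sqrt{\eta_n}$, and the corrections reach $\eta_n$ at the same cost.

## 5 Analysis of the Communication Cost

**Assumption 1 (Bounded norms).** Features, attention vectors and weight matrices have norm at most one, as in Assumptions 2 and 3 of Ambekar et al.

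**Assumption 2 (Score function).** The function $\psi$ is Lipschitz and nonconstant on $[-2,2]$, and real-analytic in neighbourhoods of $\pm2$.

The condition at $\pm2$ is used only for Theorem 1(b) and, through it, Theorem 5. Constants may depend on $\psi$ and on other fixed parameters, but never on $d$, $\epsilon$ or the degree.

For $0<r\le1$, define
$$\mathcal D_r=\bigcup_{-2<t<2}\big\{z\in\mathbb C:\ |z-t|<r\min(1,2-|t|)\big\}.$$
In particular, $\mathcal D_1$ is the set of points at distance less than one from $[-1,1]$. Let $r(\psi)$ be the supremum of those $r\le1$ for which $f=e^\psi$ extends holomorphically to $\mathcal D_r$, with $r(\psi)=0$ if there is none. Under Assumption 2, $r(\psi)>0$ exactly when $\psi$ is real-analytic on $[-2,2]$.

### 5.1 Communication Overhead

**Theorem 1 (Overhead of compressed moments).**

(a) For every $\psi$, we have $S_\psi(d,\epsilon)=O(d\epsilon^{-2}\log^2(2/\epsilon))$.

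(b) If $0<r<r(\psi)$, then
$$S_\psi(d,\epsilon)=O\Big(d\,\epsilon^{-2/(1+\frac2\pi\arcsin r)}\log^4(2/\epsilon)\Big).$$

(c) If $f$ extends holomorphically to a neighbourhood of the closure of $\mathcal D_1$, then $S_\psi(d,\epsilon)=O(d/\epsilon)$.

The method also handles separate keys and values, and larger queries.

**Theorem 2 (Softmax attention).** Let $h_1,\dots,h_B$ and $w_1,\dots,w_B$ lie in the unit ball of $\mathbb R^d$, and let $\rho\ge1$. There is a message of $O(\rho^7e^\rho d/\epsilon)$ bits, with an absolute constant, from which
$$\frac{\sum_je^{b^Th_j}w_j}{\sum_je^{b^Th_j}}$$
can be recovered within $\epsilon$ for all $\|b\|\le\rho$.

### 5.2 Lower Bounds

The following bounds apply to arbitrary protocols.

**Theorem 3 (Linear lower bound).** Fix $n\ge1$. Suppose that $f$ is $C^n$ on $(-2,2)$ and $f^{(n)}\not\equiv0$. Then there are $c,\epsilon_0>0$ such that $S_\psi(d,\epsilon)\ge cd/\epsilon$ whenever $d^{-n}\le\epsilon\le\epsilon_0$.

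**Theorem 4 (Short messages force analyticity).** Let $1<q<2$ and $\theta=2/q-1$. Suppose that for every sufficiently small $\epsilon$ there is some $d\ge\log^3(1/\epsilon)$ with $S_\psi(d,\epsilon)\le d\epsilon^{-q}$. Then
$$r(\psi)\ge\frac{2\theta}{5},\qquad\text{and}\qquad r(\psi)\ge\frac{e^{(\theta-1)/2}K^{\theta/2}-1}{\sqrt{K+4}}\quad\text{for every integer }K\ge1 .$$

Suppose, for example, that $\psi$ fails to be analytic at a single point of $(-2,2)$. Then for each $q<2$ there are arbitrarily small $\epsilon$ at which more than $d\epsilon^{-q}$ bits are needed in every dimension $d\ge\log^3(1/\epsilon)$.

### 5.3 The Communication Exponent

**Theorem 5 (Classification of scores).** Under Assumptions 1 and 2, with $r=r(\psi)$,
$$\max\Big\{1,\ \frac{2}{1+\frac52r}\Big\}\ \le\ q(\psi)\ \le\ \frac{2}{1+\frac2\pi\arcsin r}.$$
In particular, $\frac2\pi r\le2-q(\psi)\le5r$. Moreover:

1. $q(\psi)<2$ if and only if $\psi$ is real-analytic on $[-2,2]$.
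2. $q(\psi)=1$ if and only if $e^\psi$ extends holomorphically to $\mathcal D_1$.

## 6 Examples

**Scores with cost $\Theta(d/\epsilon)$.** For the identity, softplus and GELU, $e^\psi$ is entire. For tanh and sigmoid, its nearest singularities are $\pm i\pi/2$ and $\pm i\pi$. In none of these cases is $e^\psi$ a polynomial. Theorems 1(c) and 3 give $S_\psi(d,\epsilon)=\Theta(d/\epsilon)$ for $d^{-n}\le\epsilon\le\epsilon_0$, where $n$ is any fixed integer and the constants depend on $n$ and $\psi$.

**Scores with exponent two.** ReLU, LeakyReLU and ELU have $q=2$. So does every score satisfying Assumption 2 that is infinitely differentiable but not analytic, although its Chebyshev error decays faster than any power of the degree.

**A transition.** Smooth the LeakyReLU of slope $\nu\in[0,1)$ at temperature $T>0$:
$$\psi_T(x)=\nu x+(1-\nu)\,T\log(1+e^{x/T}).$$
The function $e^{\psi_T}$ is holomorphic for $|\operatorname{Im}z|<\pi T$. When $T<1/\pi$, it has branch points at $\pm i\pi T$. Hence $r(\psi_T)=\min(1,\pi T)$. The exponent equals $1$ exactly when $T\ge1/\pi$. For smaller $T$, it lies strictly between $1$ and $2$ and equals $2-\Theta(T)$.

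## 7 Conclusion

The pre-training message for a GAT layer can be made independent of the node degree, and its optimal length depends sharply on the score function. Softplus has communication exponent one, while LeakyReLU has exponent two. Three questions remain open.

**Exact intermediate exponents:** When $0<r(\psi)<1$, we determine $2-q(\psi)$ only up to a constant factor.

**Efficient encoding:** Step 2 searches a set of size exponential in $d$. We do not know whether a polynomial-time encoder can achieve $O(d/\epsilon)$ bits.

**Privacy:** Our messages contain rounded features of sampled neighbours, and we claim no privacy guarantee. The lower bounds do not depend on any privacy requirement.

## Appendix A: Sketching Moments and Remainders

In this appendix, $C$ denotes absolute constants.

**Lemma 1 (Test set).** For all $n,k,D$ there is a set $\mathcal T\subset\mathbb S^{k-1}\times\mathbb S^{D-1}$ of size at most $(C(n+1))^k9^D$ with the following property. Every polynomial map $P:\mathbb R^k\to\mathbb R^D$ of degree at most $n$ satisfies
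$$\sup_{\|x\|=1}\|P(x)\|\le2\max_{(x,u)\in\mathcal T}u^TP(x).$$

**Proof.** Take the product of a geodesic $\frac1{4(n+1)}$-net of $\mathbb S^{k-1}$ and a $\frac14$-net of $\mathbb S^{D-1}$. Let the supremum be $m=u_*^TP(x_*)$, and let $(x,u)$ be the net point near $(x_*,u_*)$.

On a great circle, $u_*^TP$ is a trigonometric polynomial of degree at most $n$, bounded by $m$. By Bernstein's inequality, its derivative is bounded by $nm$. Thus $u_*^TP(x)\ge3m/4$, and so $u^TP(x)\ge m/2$. ∎

**Lemma 2 (Moment sketch).** Let $(h,v)$ be a finitely supported random pair in the unit balls of $\mathbb R^d$ and $\mathbb R^{d+1}$. For every $\eta>0$, a message of at most $Cd\log(n+2)/\eta$ bits determines $\mathbb E(b^Th)^nv$ within $\eta$ for all $\|b\|\le1$.

**Proof.** If $\eta\ge1$, send nothing and answer zero. Otherwise let $X=h^{\otimes n}\otimes v$. In Frobenius norm,
$$\|h^{\otimes n}\otimes v-h'^{\otimes n}\otimes v'\|\le n\|h-h'\|+\|v-v'\|.$$
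So for each $l\ge1$, the set of all such tensors has a fixed $2^{-l}$-net whose elements are named by $Cd(l+\log(n+2))$ bits. Let $X_l$ be the net point nearest to $X$, and let $X_0=0$. Then $\|X_l-X_{l-1}\|\le3\cdot2^{-l}$.

*Step 1.* For $1\le l\le L=\lceil\log_2\eta^{-1/2}\rceil$, estimate $\mathbb E(X_l-X_{l-1})$ by the mean of $m_l=\lceil2^{-l}/\eta\rceil$ samples, all drawn independently. The sum $\hat X$ of these estimates satisfies
$$\mathbb E\|\hat X-\mathbb EX_L\|^2\le\sum_l9\cdot4^{-l}/m_l\le9\eta .$$
Also $\|\mathbb EX-\mathbb EX_L\|\le\sqrt\eta$. The server can therefore fix samples for which $\|\hat X-\mathbb EX\|\le4\sqrt\eta$.

Each sample is a pair of net points. Since $2^{-l}\ge\eta/2$, we have $m_l\le3\cdot2^{-l}/\eta$. Summing over $l$ gives $O(d\log(n+2)/\eta)$ bits.

*Step 2.* Let $E=\mathbb EX-\hat X$, and take $\mathcal T$ from Lemma 1 with $k=d$ and $D=d+1$. While some $(b,u)\in\mathcal T$ has $\langle E,b^{\otimes n}\otimes u\rangle>\eta/2$, send its index and add $\frac\eta2\,b^{\otimes n}\otimes u$ to $\hat X$.

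The tensor $b^{\otimes n}\otimes u$ has norm one, so each step lowers $\|E\|^2$ by more than $\eta^2/4$. Initially $\|E\|^2\le16\eta$. There are thus at most $64/\eta$ steps, each costing $O(d\log(n+2))$ bits.

At termination, Lemma 1 bounds the error by $\eta$ for unit $b$. Homogeneity extends this bound to $\|b\|\le1$. ∎

**Lemma 3 (Sampling).** Let $\xi_1,\dots,\xi_J$ be $\delta$-Lipschitz functions on $[-1,1]$, bounded by $\delta$. Let $\mu$ be any probability measure on the unit ball, and let $v=(1,h)/\sqrt2$. For every $m$, there is an empirical measure $\hat\mu$ of $m$ points such that, for all $j$ and all $\|b\|\le1$,
$$\big\|(\mathbb E_{\hat\mu}-\mathbb E_\mu)\,\xi_j(b^Th)\,v\big\|\le C\delta\sqrt{\log(2J)/m}.$$

**Proof.** Scale to $\delta=1$, fix $j$, and draw the points independently. We bound the Rademacher complexity of the functions $\xi_j(b^Th)\,u^Tv$ with $\|b\|,\|u\|\le1$.

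Each of the linear classes $b^Th$ and $u^Tv$ has complexity at most $m^{-1/2}$. By the contraction principle (Ledoux and Talagrand 1991), composing with a 1-Lipschitz function does not increase complexity. Write
$$yz=\tfrac14(y+z)^2-\tfrac14(y-z)^2,$$
and note that $x^2/4$ is 1-Lipschitz on $[-2,2]$. The product class therefore has complexity at most $4m^{-1/2}$.

By symmetrisation, the expected supremum of the error is at most $8m^{-1/2}$. Changing one sample changes this supremum by at most $2/m$. McDiarmid's inequality and a union bound over $j$ finish the proof. ∎

## Appendix B: Proofs of the Upper Bounds

**Lemma 4 (Cost of a splitting).** Fix $R>1$. Suppose that (1) holds for all $|t|\le1$ with $|c_n(t)|\le\Gamma R^{-n}$. Suppose also that each $\xi_t$ is $\delta$-Lipschitz and bounded by $\delta=O(1)$. Then
$$S_\psi(d,\epsilon)=O\Big(\frac{d\,\Gamma}{\epsilon}+d\Big(1+\frac{\delta^2}{\epsilon^2}\Big)\log^2\frac2\epsilon\Big).$$
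If the remainder is zero, the second term is absent.

**Proof.** Apply Lemma 2 to $M_n$ with $\eta_n=\epsilon R^{n/2}/\Gamma$. Only finitely many moments need a message. The total error is at most $\epsilon\sum_nR^{-n/2}=O(\epsilon)$, and the total length is at most
$$\frac{Cd\,\Gamma}{\epsilon}\sum_nR^{-n/2}\log(n+2)=O(d\,\Gamma/\epsilon).$$

If there is a remainder, the client first rounds $t$ to a grid of spacing $\epsilon$. This changes $F$ by $O(\epsilon)$ because $f$ is Lipschitz. Apply Lemma 3 to the $O(1/\epsilon)$ remainders on this grid, with $m=O((1+\delta^2/\epsilon^2)\log(2/\epsilon))$. Round each sample to an $\epsilon$-net of the ball. This costs $O(d\log(2/\epsilon))$ bits per sample and adds error $O(\epsilon)$. ∎

### Proof of Theorem 1

For (a), take $c_n=0$ and $\xi_t(x)=f(t+x)$ in Lemma 4.

For (c), there is $R>1$ such that $f$ is holomorphic and uniformly bounded on the discs of radius $R$ centred in $[-1,1]$. Take the Taylor series at $t$ with no remainder. Cauchy's estimates give $\Gamma=O(1)$.

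For (b), put $a=\frac12\arcsin r<\pi/4$. We map a strip into the region where $f$ is holomorphic, and split by frequency on that strip.

*Mapping the strip.* For $r<r'<r(\psi)$, the closure $\overline{\mathcal D_r}$ lies in $\mathcal D_{r'}\cup\{\pm2\}$. By Assumption 2, $f$ is therefore holomorphic on a neighbourhood of $\overline{\mathcal D_r}$.

Let $|\operatorname{Im}\zeta|\le a$, and put $x=\tanh\operatorname{Re}\zeta$ and $y=\tan\operatorname{Im}\zeta$. Then $\tanh\zeta=(x+iy)/(1+ixy)$. With $c=x(1-y^2)/(1-x^2y^2)\in(-1,1)$, direct computation gives
$$\frac{|\tanh\zeta-c|}{1-|c|}=\frac{|y|(1+|x|)}{1+|x|y^2}\le\frac{2|y|}{1+y^2}\le\sin2a=r .$$
For $|t|\le1$ we have $1-|c|\le\min(1,2-|t+c|)$. Hence $t+\tanh\zeta\in\overline{\mathcal D_r}$. Since $|\tanh\zeta|\le1$, there is $R>1$ such that
$$G(\zeta)=f(t+R\tanh\zeta)$$
is holomorphic and bounded on the closed strip $|\operatorname{Im}\zeta|\le a$, uniformly in $t$.

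*Splitting by frequency.* The Fejér kernel $\Phi(s)=(1-\cos s)/(\pi s^2)$ is entire and has Fourier transform $(1-|\omega|)_+$. Its $L^1$ norms on the lines $\operatorname{Im}s=y$ are uniformly bounded for $|y|\le2$. For $j\in\mathbb Z$, define the entire function
$$G_j(\zeta)=\int_{\mathbb R}G(s)\,e^{ij(\zeta-s)}\,\Phi(\zeta-s)\,ds .$$
Moving the contour to $\operatorname{Im}s=-a\operatorname{sgn}j$ gives
$$|G_j(\zeta)|=O\big(e^{|j|(|\operatorname{Im}\zeta|-a)}\big)\qquad\text{for }|\operatorname{Im}\zeta|\le1.$$
Cauchy's estimate on discs of radius $1/(1+|j|)$ then gives $|G_j'|=O((1+|j|)e^{-a|j|})$ on $\mathbb R$.

The series $\sum_jG_j$ converges uniformly on $\mathbb R$, and its sum is $G$. Indeed, the integer translates of $(1-|\omega|)_+$ sum to one. The sum and $G$ thus have the same integral against every Schwartz function with compactly supported Fourier transform, and these functions are dense in $L^1$.

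*Returning to the disc.* The map $z\mapsto\operatorname{artanh}(z/R)$ sends the disc $|z|<R$ into the strip $|\operatorname{Im}\zeta|<\pi/4$. For $J\ge1$, the function
$$P_t(z)=\sum_{|j|\le J}G_j(\operatorname{artanh}(z/R))$$
is therefore holomorphic on this disc and bounded by $\Gamma=O(e^{J(\pi/4-a)})$. It is real on the real axis, and its Taylor coefficients satisfy $|c_n(t)|\le\Gamma R^{-n}$.

On $[-1,1]$, the map $\operatorname{artanh}(z/R)$ is real and Lipschitz. So the remainder $f(t+x)-P_t(x)$ satisfies the hypothesis of Lemma 4 with $\delta=O(Je^{-aJ})$.

Choose $J=\lceil\log(1/\epsilon)/(\pi/4+a)\rceil$. Then
$$\Gamma/\epsilon=O(e^{\pi J/2}),\qquad\delta^2/\epsilon^2=O(J^2e^{\pi J/2}),\qquad e^{\pi J/2}=O(\epsilon^{-2/(1+4a/\pi)}).$$
Lemma 4 now gives (b). ∎

### Proof of Theorem 2

Let $Z(b)=B^{-1}\sum_je^{b^Th_j}$ and $v_j=(1,w_j)/\sqrt2$. As in Section 4, it suffices to approximate $B^{-1}\sum_je^{b^Th_j}v_j$ within $O(\epsilon Z(b))$. Since $Z(b)$ can be small, we first divide the keys into groups and centre each group.

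Let $I$ be the set of indices not yet assigned to a group. While $|I|>e^{-\rho}B$, round the centroid of its keys to a point $z$ in a $1/\rho$-net of the unit ball. Then remove the group
$$H=\{j\in I:\|h_j-z\|\le1+2/\rho\}.$$
The mean squared distance to the centroid is at most one. By Markov's inequality, $|H|\ge|I|/(\rho+1)$, so there are $O(\rho^2)$ groups.

Let $m$ be the power of two in $[\,|H|/B,\ 2|H|/B)$. Jensen's inequality on $I$ gives
$$m\,e^{b^Tz}\le2e\,Z(b)\qquad\text{for }\|b\|\le\rho.\tag{2}$$
Any indices left at the end form one more group, with $z=0$ and $m=e^{-\rho}$. It also satisfies (2), because $Z(b)\ge e^{-\rho}$. Sending $z$ and $m$ costs $O(d\log(2\rho))$ bits per group.

A group contributes
$$m\,e^{b^Tz}\sum_nc_nM_n(b/\rho),\qquad c_n=\frac{(\rho+2)^n}{n!},$$
where $M_n$ is the moment, averaged over $H$, of the keys $(h_j-z)/(1+2/\rho)$ and values $\frac{|H|}{Bm}v_j$. These keys and values lie in the unit ball.

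Apply Lemma 2 with $\eta_n=\epsilon/(\rho^2(n+1)^2c_n)$. By (2), the error is $O(\epsilon Z(b)/\rho^2)$ per group. The cost per group is at most
$$\frac{Cd\rho^2}{\epsilon}\sum_nc_n(n+1)^2\log(n+2)=O(\rho^5e^\rho d/\epsilon).$$
Summing over the groups proves the theorem. ∎

## Appendix C: Proofs of the Lower Bounds

We use the following standard facts about spherical harmonics (Atkinson and Han 2012, Chapter 2). Let $k\ge4$, and let $\omega_k$ be the law of one coordinate of a uniform point on $\mathbb S^{k-1}$. Its density is $\gamma_k(1-s^2)^{(k-3)/2}$, where $\gamma_k=\Theta(\sqrt k)$. Let $\pi_0,\pi_1,\dots$ be its orthonormal polynomials.

**(H1)** The spherical harmonics of degree $n$ form a space of dimension $N_{n,k}\ge\binom{n+k-3}{n}$. If $Y(x)$ is the vector of values of a basis that is orthonormal for the uniform probability measure, then $\|Y(x)\|^2=N_{n,k}$.

**(H2)** For continuous $g$, the Funk–Hecke formula states that
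$$\mathbb E_x\,g(x^Ty)Y(x)=\lambda_{n,k}Y(y),\qquad\text{where }\lambda_{n,k}=N_{n,k}^{-1/2}\int g\,\pi_n\,d\omega_k .$$

**(H3)** For $g\in C^n[-1,1]$, Rodrigues' formula gives
$$\lambda_{n,k}=\frac{\int g^{(n)}\,d\omega_{k+2n}}{k(k+2)\cdots(k+2n-2)} .$$

**(H4)** With $\kappa=k-3$, $\pi_{-1}=0$ and $\pi_0=1$, we have
$$z\,\pi_{j-1}(z)=\alpha_j\pi_j(z)+\alpha_{j-1}\pi_{j-2}(z),\qquad\alpha_j^2=\frac{j(j+\kappa)}{(2j+\kappa)^2-1}.$$
This formula shows that $\alpha_j$ is nondecreasing for $j\ge1$, and that $\alpha_j^2\ge j/(\kappa+4j)$.

Throughout this appendix, fix $|t_0|<2$ and $0<\sigma<\min(1,2-|t_0|)$. The eigenvalues $\lambda_{n,k}$ are those of
$$g(s)=f(t_0+\sigma s).$$

**Lemma 5 (Each large eigenvalue costs order $d$ bits).** There are an absolute constant $C_0$ and a constant $c=c(\psi,t_0,\sigma)>0$ with the following property. If $n\ge1$, $k\ge4$, $d\ge C_0k\log(n+1)$ and $0<\epsilon\le c|\lambda_{n,k}|$, then
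$$S_\psi(d,\epsilon)\ge dN_{n,k}/20 .$$

**Proof.** Write $N=N_{n,k}$ and $D=d-k-1$. We take $C_0$ large, so that $D\ge d/2$. For a sign matrix $\Sigma\in\{\pm1\}^{D\times N}$, define
$$w_\Sigma(x)=\frac{\Sigma\,Y(x)}{6\sqrt{ND}},\qquad x\in\mathbb S^{k-1}.$$

*A packing.* Let $\Sigma$ be uniformly random. For fixed unit vectors $x$ and $u$, (H1) and Hoeffding's inequality give
$$\Pr\big[u^T\Sigma Y(x)>3\sqrt{ND}\big]\le e^{-9D/2}.$$
Take a union bound over the test set of Lemma 1. For large $C_0$, at least half of all sign matrices satisfy $\sup_x\|w_\Sigma(x)\|\le1$.

A Hamming ball of radius $ND/4$ contains at most a fraction $e^{-ND/8}$ of all sign matrices. Greedy selection therefore yields at least $\frac12e^{ND/8}$ matrices that satisfy the bound and differ pairwise in at least $ND/4$ entries. For two such matrices, orthonormality gives
$$\mathbb E_y\|w_\Sigma(y)-w_{\Sigma'}(y)\|^2=\frac{\|\Sigma-\Sigma'\|_F^2}{36ND}\ge\frac1{36}.\tag{3}$$

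*The neighbourhoods.* Let $\beta=\max(0,|t_0|-1)$, and write $t_0=t+\varsigma\beta$ with $|t|\le1$ and $\varsigma=\pm1$. Put $\tau=\sqrt{1-\beta-\sigma}>0$. Consider the features and query vectors
$$h(x)=\big(\sqrt\beta,\ \sqrt\sigma\,x,\ \tau w_\Sigma(x)\big),\qquad b(y)=\big(\varsigma\sqrt\beta,\ \sqrt\sigma\,y,\ 0\big).$$
They lie in the unit ball of $\mathbb R^d$, and $f(t+b(y)^Th(x))=g(x^Ty)$.

Let $\mu_\Sigma$ be the law of $h(x)$ for uniform $x$. By (H2), the last $D$ coordinates of $\mathrm{Att}_{\mu_\Sigma}(t,b(y))$ equal
$$\tau\,\frac{\lambda_{n,k}}{\lambda_{0,k}}\,w_\Sigma(y),\qquad\text{where }0<\lambda_{0,k}\le\max f.$$
By (3), the attention maps of any two selected matrices differ at some query by at least $\Delta=\tau|\lambda_{n,k}|/(6\max f)$.

By Lemma 3, each $\mu_\Sigma$ can be replaced by a finite neighbourhood whose attention map, at this $t$, is uniformly within $\Delta/4$ of the original. These neighbourhoods remain $\Delta/2$-separated. With $c=\tau/(25\max f)$ we have $2\epsilon<\Delta/2$, so they require distinct messages. Hence
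$$S_\psi(d,\epsilon)\ge\log_2\big(\tfrac12e^{ND/8}\big)\ge dN/20 .\qquad∎$$

### Proof of Theorem 3

Choose $t_0$ with $f^{(n)}(t_0)\ne0$. As $k\to\infty$, the measure $\omega_{k+2n}$ concentrates at zero. By (H3), $k^n\lambda_{n,k}\to\sigma^nf^{(n)}(t_0)\neq0$. By (H1), $N_{n,k}=\Omega(k^n)$.

Take $k=\lfloor c_1\epsilon^{-1/n}\rfloor$. Since $\epsilon\ge d^{-n}$, we have $k\le c_1d$. For a small enough constant $c_1$, and then a small enough $\epsilon_0$, all the conditions of Lemma 5 hold. That lemma gives $S_\psi(d,\epsilon)=\Omega(dk^n)=\Omega(d/\epsilon)$. ∎

### Proof of Theorem 4

Fix $K\ge1$. For each large integer $p$, put $\kappa=Kp$ and $k=k_p=\kappa+3$. Let $Q_p$ be the orthogonal projection of $g$, in $L^2(\omega_{k_p})$, onto the polynomials of degree at most $p$. We show that $Q_p$ converges on a complex disc to an extension of $g$.

*Step 1: The eigenvalues are small.* Let $n>p$ and $N=N_{n,k}$. By (H1), $N\ge\max(2^p,n+1)$, so $k\log(n+1)=O(\log^2N)$.

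Set $\epsilon=(N/40)^{-1/q}$. For large $p$, the hypothesis supplies a dimension
$$d\ge\log^3(1/\epsilon)\ge C_0k\log(n+1)$$
with $S_\psi(d,\epsilon)\le dN/40$. Lemma 5 then forces $\epsilon>c|\lambda_{n,k}|$. Thus $|\lambda_{n,k}|=O(N_{n,k}^{-1/q})$, uniformly over large $p$ and all $n>p$.

*Step 2: The projections are accurate.* By (H2) and Parseval's identity,
$$\|g-Q_p\|^2_{L^2(\omega_k)}=\sum_{n>p}N_{n,k}\lambda_{n,k}^2=O\Big(\sum_{n>p}\binom{n+\kappa}{\kappa}^{-\theta}\Big).$$
For $n>p$ we have
$$\binom{n+\kappa}{\kappa}\ge\binom{p+\kappa}{\kappa}\Big(\frac{n+\kappa}{p+\kappa}\Big)^{\kappa}.$$
Once $\kappa\theta\ge2$, the last sum is therefore at most $(p+\kappa)\binom{p+\kappa}{\kappa}^{-\theta}$. Stirling's formula and the inequality $(1+1/K)^{K+1}\ge e$ give $\binom{p+\kappa}{\kappa}\ge(eK)^pe^{-o(p)}$. Hence
$$\|g-Q_p\|_{L^2(\omega_{k_p})}\le(eK)^{-\theta p/2}e^{o(p)}.\tag{4}$$

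The density of $\omega_{k_p}$ is at most a constant times that of $\omega_{k_{p-1}}$. By the triangle inequality, the bound (4) also holds for $\|Q_p-Q_{p-1}\|_{L^2(\omega_{k_p})}$.

*Step 3: Growth at complex points.* Fix $z\in\mathbb C$ and put $U=|z|\sqrt{K+4}$. For $1\le j\le p$, (H4) gives
$$|\pi_j(z)|\le x_j|\pi_{j-1}(z)|+|\pi_{j-2}(z)|,\qquad x_j=U\sqrt{p/j}.$$
For $x\ge0$, the matrix $\begin{pmatrix}x&1\\1&0\end{pmatrix}$ has operator norm $x/2+\sqrt{1+x^2/4}$, which is at most $\min(e^{x/2},1+x)$. Furthermore,
$$\sum_{j\le p}\frac{x_j}2\le pU,\qquad\prod_{j\le p}(1+x_j)\le\sqrt{p^p/p!}\,(1+U)^p\le\big(\sqrt e\,(1+U)\big)^p .$$
It follows that $|\pi_j(z)|\le\Lambda^p$ for all $j\le p$, where $\Lambda=\min\{e^U,\sqrt e\,(1+U)\}$.

Expand $Q_p-Q_{p-1}$ in the basis $\pi_0,\dots,\pi_p$. By Cauchy–Schwarz and Step 2,
$$|Q_p(z)-Q_{p-1}(z)|\le\big(\Lambda\,(eK)^{-\theta/2}\big)^pe^{o(p)}.$$
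Thus $Q_p$ converges locally uniformly to a holomorphic function on the disc $|z|<\varrho_K$, where
$$\varrho_K=\frac{\max\big\{\frac\theta2\log(eK),\ \ e^{(\theta-1)/2}K^{\theta/2}-1\big\}}{\sqrt{K+4}}\in(0,1).$$

*Step 4: Identifying the limit.* On $[-s_0,s_0]$, the density of $\omega_{k_p}$ is at least $\gamma_{k_p}(1-s_0^2)^{Kp/2}$. For a small fixed $s_0>0$, (4) therefore implies $Q_p\to g$ in the unweighted space $L^2[-s_0,s_0]$. By continuity, the holomorphic limit equals $g$ near zero.

So $f$ is analytic at $t_0$, and its Taylor series there has radius at least $\sigma\varrho_K$. Since $t_0$ and $\sigma$ were arbitrary, $f$ is real-analytic on $(-2,2)$, with radius at least $\varrho_K\min(1,2-|t_0|)$ at each $t_0$.

By the identity theorem, each Taylor series agrees with $f$ on the real diameter of the corresponding disc. Two overlapping discs centred on the real line have a connected intersection that contains a real interval. The series thus combine into one holomorphic function on $\mathcal D_{\varrho_K}$, and $r(\psi)\ge\varrho_K$.

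This proves the second inequality of the theorem. For the first, take $K=4$ and use $\log(4e)/(2\sqrt8)>2/5$. ∎

### Proof of Theorem 5

The upper bound follows from Theorem 1(a) when $r(\psi)=0$. Otherwise it follows from Theorem 1(b), letting $r\uparrow r(\psi)$.

The lower bound is immediate if $q(\psi)=2$. If $q(\psi)<2$, Theorem 4 shows that $f$ is analytic on $(-2,2)$. Since $f$ is nonconstant, Theorem 3 with $n=1$ gives $q(\psi)\ge1$. Letting $q\downarrow q(\psi)$ in Theorem 4 gives
$$r(\psi)\ge\frac25\Big(\frac2{q(\psi)}-1\Big),$$
which is the remaining lower bound.

These bounds imply $\frac2\pi r(\psi)\le2-q(\psi)\le5r(\psi)$, and hence statement 1. They also show that $r(\psi)=1$ implies $q(\psi)=1$.

Conversely, suppose that $q(\psi)=1$. Letting $\theta\uparrow1$ in Theorem 4 gives
$$r(\psi)\ge\frac{\sqrt K-1}{\sqrt{K+4}}\qquad\text{for every }K\ge1.$$
Hence $r(\psi)=1$. The extensions to the increasing regions $\mathcal D_r$ agree with one another, so they define an extension to their union $\mathcal D_1$. This proves statement 2. ∎
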